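# Differentially Private Annealed EM: Global Guarantees for Gaussians and Mixtures under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for Differentially Private (DP) Expectation Maximization (EM) are local: they need a starting point near the truth and a well-conditioned design. We remove both requirements whenever the second-moment matrix of an observed feature vector is affine in $p$ unknown parameters. Under a moment condition, a polynomial-time $(\epsilon,\delta)$-DP algorithm started at zero learns this matrix to relative error $\tilde O(\sqrt{p/n}+p/(n\epsilon))$. The distribution of covariates or missingness patterns is arbitrary and unknown, and the condition number enters only through its logarithm. As a result, Gaussian data with entries missing completely at random can be learned to total variation error $\alpha$ from $\tilde O(d^2/\alpha^2+d^2/(\alpha\epsilon))$ records. This is near optimal even when nothing is missing. For every fixed $K$, we also learn $K$-component Gaussian mixtures with missing entries, and mixtures of $K$ regressions with arbitrary covariates, privately and in polynomial time. The weights and the common covariance are unknown, and no separation is needed.

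## 1 Introduction

The EM algorithm [15] is the standard way to fit a model when part of each record is hidden. Its founding examples include normal data with missing entries, variance components and finite mixtures. These models are routinely fitted to surveys and health records, where the output must not expose any participant. Differential privacy [17] makes this requirement precise.

Wang, Ding, Hu, Xie, Pan and Xu [28] gave the first finite-sample guarantees for DP EM. They studied the symmetric two-component Gaussian Mixture Model (GMM), the symmetric Mixture of Regressions Model (MRM), and Linear Regression with Missing Covariates (RMC). Their error is $\tilde O(d/\sqrt{n\epsilon})$ for GMM and $\tilde O(d^{3/2}/\sqrt{n\epsilon})$ for the other two. They asked how to initialize, how to handle $K$ components with unknown weights and variance, and what the correct rates are.

Zhang and Zhang [30] later obtained near-optimal rates in the same local framework, which comes from [6]. That framework assumes a good initial point and strong concavity, and it is verified for isotropic Gaussian covariates with independently missing entries. In practice, variables can be nearly collinear, some are never recorded together, and most missingness patterns occur only once. This raises the question of **whether incomplete-data models can be learned privately and efficiently with no initial point and no assumption on the design distribution**.

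We answer it for a broad class of models.

- We give a DP algorithm that learns a $p$-parameter affine model for conditional second moments to relative error $\tilde O(\sqrt{p/n}+p/(n\epsilon))$ (Theorems 1 and 2). Privacy covers the entire record, including its missingness pattern.
- For a Gaussian with unknown mean and covariance, it attains the complete-data sample complexity under every distribution of patterns (Theorem 3).
- For GMM and MRM with a fixed number $K$ of components, unknown weights and unknown common covariance, it gives polynomial-time private density estimation under arbitrary designs (Theorem 4).
- For RMC, it attains the rate $\tilde O(\sqrt{d/n}+d/(n\epsilon))$ at every signal-to-noise ratio (Theorem 5).

## 2 Related Work

Park et al. [25] introduced DP EM without statistical guarantees. The guarantees in [28, 30] require a warm start.

With complete data, Gaussians can be learned privately and efficiently from $\tilde O(d^2/\alpha^2+d^2/(\alpha\epsilon))$ records [9, 19], and this is near optimal [24]. These methods rely on linear changes of coordinates, which cannot be applied to incomplete vectors. Non-private results for missing or censored entries, such as [7, 22], require each pair of coordinates to be observed often. Their relative error grows polynomially with the condition number.

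For mixtures with complete data, the efficient private algorithms of [4, 20] need separation. The density estimator of [5] needs none but is not efficient. Our mixture decoder uses familiar ideas: regression on powers of the response [12], polynomial tests of denoised moments [29], and nearby one-dimensional projections [23]. The additional difficulty here is that the means and covariance may involve exponentially different scales, which change with the design.

Our inner step is a private regression. Near-linear sample size is known for Gaussian covariates [2] and for data with bounded leverages and residuals [10]. The closest method for arbitrary designs is that of Chen, Li, Rakhlin and Simchi-Levi [13], who reweight records using a privately released normalizing matrix.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|x\|_H^2=x^THx$. Symmetric matrices form a Euclidean space under $\|\cdot\|_F$, and $\|\cdot\|_*$ is the trace norm. Throughout, $\epsilon,\delta\in(0,1)$.

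**Definition 1 ([17]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record.

**Linear observations of a mixture.** A record is $(B,Y)$, where
$$Y=BX,\qquad X\sim\sum_{j=1}^K\pi_j\,\mathcal N(\mu_j,\Sigma)\ \text{ in }\mathbb R^d. \tag{1}$$
The *design* $B$ is a random matrix with at most $d$ rows. It is independent of $X$ and has an arbitrary unknown law. Let $P_B$ be the law of $Y$ given $B$. For a known $R\ge2$, we assume
$$\|\mu_j\|,\ \|\Sigma\|,\ \|B\|\le R,\qquad B\Sigma B^T\succeq I. \tag{2}$$
The notation $\tilde O$ hides powers of $\log(ndR/(\epsilon\delta))$.

**GMM with missing entries.** Here $B$ selects a random set $S$ of coordinates. This covers every mechanism under which entries are missing completely at random.

**MRM.** Let $Y=\langle\beta_Z,x\rangle+V$, where $\mathbb P(Z=j)=\pi_j$, $V\sim\mathcal N(0,\sigma^2)$, and $x,Z,V$ are independent. This is (1) in dimension $d+1$, with $X=(\beta_Z,V)$ and $B=(x^T,1)$.

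**RMC.** Let $Y=\langle\beta^*,X\rangle+V$, with independent $X\sim\mathcal N(0,I_d)$ and $V\sim\mathcal N(0,\sigma^2)$. Each covariate is missing independently with probability $p_m$.

We treat all these models through i.i.d. records $(B_i,\phi_i)$, $i\le n$, where $\phi_i$ is a feature vector whose length may depend on $B_i$. For every possible design we know an affine map
$$M_B(\theta)=M_B(0)+\Gamma_B\theta$$
from $\mathbb R^p$ to symmetric matrices, with $\|\Gamma_B\theta\|_F\le\|\theta\|$. Given $\kappa\ge1$, put
$$L=\lceil C_0\log(2np\kappa/(\epsilon\delta))\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

**Assumption 1.** For known $\kappa,\nu\ge1$ and some $\theta^*$ with $\|\theta^*\|\le\kappa$:

1. $M_B:=\mathbb E[\phi\phi^T\mid B]$ equals $M_B(\theta^*)$, and $M_B\succeq I$.
2. For every symmetric $W$,
$$\big(\mathbb E[\,|\phi^TW\phi-\operatorname{tr}(WM_B)|^L\mid B]\big)^{1/L}\le\nu\,\|M_B^{1/2}WM_B^{1/2}\|_F .$$

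We measure the relative error
$$\operatorname{err}_B(\theta)=\|M_B^{-1/2}(M_B(\theta)-M_B)M_B^{-1/2}\|_F ,$$
which is invariant under invertible linear changes of $\phi$.

**Remark 1.** The normalizations only fix units. Suppose $M_B\succeq c^{-2}I$ and $\|\Gamma_B\|,\|\theta^*\|\le c$. Replacing $(\phi,\theta)$ by $(c\phi,c^3\theta)$ gives the form above with $\kappa=c^4$.

## 4 Main Method

### 4.1 Main Difficulty

Let $X_1,X_2$ have variance $\kappa$, while $X_1-X_2$ has variance $2$. Suppose each entry is missing with probability $1/2$. If we estimate each covariance entry from the records where it is available, the error in $\operatorname{Var}(X_1-X_2)$ has order $\kappa/\sqrt n$. Constant relative error then needs $n\gtrsim\kappa^2$.

To avoid this, each record must be whitened by its own unknown matrix $M_B$. There may be exponentially many such matrices, and the likelihood is not concave.

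Privacy adds a second obstacle. After whitening, we face a regression in $p$ dimensions whose leverages are uncontrolled. Releasing a spectral approximation of a $p\times p$ covariance matrix already takes $\tilde\Omega(p^{3/2})$ records [24]. For a Gaussian with missing entries, that route would cost about $d^3$ records.

### 4.2 Our Method

We first describe one private regression step. Set
$$\lambda=\kappa^{-2},\qquad a=\epsilon/L^4,\qquad k=\lceil L/\epsilon\rceil,\qquad \rho=66\,\nu\sqrt L,$$
$$\omega(u)=\min\{1,\ a/\sqrt u,\ a/u^{1-1/L}\},\qquad \omega(0)=1 .$$
Given positive semidefinite $p\times p$ matrices $A_1,\dots,A_m$, consider the equation
$$H=\lambda I+\sum_{i=1}^m\omega\big(\operatorname{tr}(A_iH^{-1})\big)A_i. \tag{3}$$
The weights are a variant of Lewis weights, and part (a) below follows the contraction argument of Cohen and Peng [14].

**Lemma 1.** Let $A_0,\dots,A_m$ be positive semidefinite with trace at most $4p$.

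(a) Equation (3) has a unique positive definite solution $H$.

(b) If $H_+$ is the solution after adding $A_0$, then $H\preceq H_+$ and $\operatorname{tr}(H_+^{-1}(H_+-H))\le4aL$.

(c) If $A_0,\dots,A_m$ are i.i.d., then
$$\mathbb E\min\Big\{1,\sqrt{\operatorname{tr}(A_0H^{-1})}\Big\}\le2\Big(\sqrt{\frac pm}+\frac p{am}\Big).$$

By (b), a few samples from $\mathcal N(0,H^{-1})$ can be released privately, as in [1, 8]. They do not determine $H$, but they estimate the leverage of any fixed record within a factor of two. Once they are public, each record's weight depends on that record alone.

We then run a Huber regression and check its stability by propose-test-release [16], with a score modeled on [9]. Let $h_b(x)=\|x\|^2/2$ for $\|x\|\le b$, and $h_b(x)=b\|x\|-b^2/2$ otherwise.

---
**Algorithm 1: Private Step**

**Input:** a center $\theta_0$ and $m\le n$ pairs $(\Phi_i,r_i)$. Each $\Phi_i$ is a linear map of norm at most $2$ from $\mathbb R^p$ to a Euclidean space containing $r_i$.

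1. Solve (3) with $A_i=\Phi_i^T\Phi_i$. Draw independent $\xi_1,\dots,\xi_L\sim\mathcal N(0,H^{-1})$ and put $\Xi=\frac1L\sum_l\xi_l\xi_l^T$.
2. Put $\hat u_i=\operatorname{tr}(A_i\Xi)$, $\hat w_i=\omega(\hat u_i)$ and $\rho_i=\rho(1+\sqrt{\hat u_i})$. Let $g_i=\Phi_i^Tr_i$ if $\|\Phi_i^Tr_i\|_\Xi\le\rho\sqrt{\hat u_i}$, and $g_i=0$ otherwise.
3. Let $\bar\theta$ minimize
$$F(\theta)=\tfrac\lambda2\|\theta\|^2+\sum_i\hat w_i\big[h_{\rho_i}(\Phi_i(\theta-\theta_0))-\langle g_i,\theta\rangle\big].$$
4. Find the least integer $j\ge0$ such that at most $j$ indices satisfy $\|\Phi_i(\bar\theta-\theta_0)\|>\rho_i(\frac12+\frac j{4k})$. Put $s=\min\{j,k\}$.
5. If $s+\operatorname{Lap}(3/\epsilon)>k/2$, put $\tilde\theta=\theta_0$. Otherwise draw $\tilde\theta\sim\mathcal N(\bar\theta,(\rho/L)^2G^{-1})$, where $G=\lambda I+\sum_i\hat w_iA_i$.
6. Return $(\tilde\theta,\Xi)$.
---

**Lemma 2.** Algorithm 1 is $(\epsilon,\delta)$-DP.

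**Lemma 3.** Fix $\theta_0$, the maps $\Phi_i$, and $\theta^*$ with $\|\theta^*\|\le\kappa$. Suppose that
$$r_i=\Phi_i(\theta^*-\theta_0)+e_i,\qquad \|\Phi_i(\theta^*-\theta_0)\|\le1,$$
where the $e_i$ are independent and centered, and $(\mathbb E|\langle v,e_i\rangle|^L)^{1/L}\le2\nu\|v\|$ for all $v$. Then for each fixed linear map $W$, with probability at least $1-Cme^{-L/11}$,
$$\|W(\tilde\theta-\theta^*)\|\le\rho\sqrt{\operatorname{tr}(W^TW\,\Xi)}.$$

Thus $\Xi$ is also a public error certificate, valid even for designs that have not been seen. We use it to anneal the whitening. We whiten by $M_B(\theta)+tI$, starting with $t$ so large that $\theta=0$ is accurate, and halve $t$ after each step. Designs whose certificate is too weak are dropped, so their errors cannot contaminate later steps.

---
**Algorithm 2: Annealed DP Gradient EM**

1. Put $J=\lceil\log_2(2\kappa)\rceil$ and $\theta^0=0$. Let $\mathcal G_0$ contain all designs. Form $J+1$ disjoint batches of size $m=\lfloor n/(J+1)\rfloor$.
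2. For $j=0,\dots,J$:
   - Put $t_j=2^{J-j}$ and $N_B=M_B(\theta^j)+t_jI$.
   - If $B\in\mathcal G_j$ and $N_B\succeq I/2$, define
   $$\Phi_B\theta=N_B^{-1/2}(\Gamma_B\theta)N_B^{-1/2},\qquad r=N_B^{-1/2}\big(\phi\phi^T-M_B(\theta^j)\big)N_B^{-1/2}.$$
   Otherwise put $\Phi_B=0$ and $r=0$.
   - Run Algorithm 1 on these pairs for batch $j$, with center $\theta^j$. Call its output $(\theta^{j+1},\Xi_j)$.
   - Put $\hat u_j(B)=\operatorname{tr}(\Phi_B^T\Phi_B\Xi_j)$ and $\mathcal G_{j+1}=\{B\in\mathcal G_j:6\rho\sqrt{\hat u_j(B)}\le1\}$.
3. Return $\hat\theta=\theta^{J+1}$.
---

For the model $\phi\mid B\sim\mathcal N(0,M_B(\theta))$ at $t=0$, the vector $\frac12\Phi_B^Tr$ is the observed-data score. By Fisher's identity it is the Gradient EM direction $\nabla q(\theta;\theta)$. Algorithm 2 preconditions this direction, as in Anderson's scoring method [3]. Annealing of EM, in another form, appears in [27]. Abstaining at high-leverage points is familiar from [26].

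**Theorem 1 (Privacy guarantee).** Algorithm 2 is $(\epsilon,\delta)$-DP, whether or not Assumption 1 holds.

**Theorem 2 (Statistical guarantee).** Under Assumption 1, for every design distribution and an independent design $B$ drawn from it,
$$\mathbb E\min\{1,\operatorname{err}_B(\hat\theta)\}\le C\nu\Big(L^2\sqrt{\frac pn}+L^7\frac p{n\epsilon}\Big).$$

**Remark 2.** The parameter need not be identifiable. The running time is polynomial in $n$, $p$, $L$, $\log\nu$ and the feature length. We describe the algorithm in real arithmetic. Iterating (3) contracts by a factor $1-1/L$, and $F$ is convex, so both can be solved to $b$ bits at cost polynomial in $b$. The proofs have slack for such errors. Membership in $\mathcal G_j$ is computed from earlier outputs.

**Comparing with Previous Results.** The guarantees of [28, 30] depend on a radius of attraction and a strong concavity constant. Theorem 2 involves neither. Recursive preconditioning [19] also uses $O(\log\kappa)$ stages, but it applies one linear map to every record. Here each design has its own map, and only $L$ vectors are released about the regression's Gram matrix at each stage. This is what keeps the sample size nearly linear in $p$.

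## 5 Implications for Some Specific Models

### 5.1 Gaussian Model with Missing Entries

**Lemma 4.** If $\phi\mid B$ is Gaussian, possibly degenerate and with nonzero mean, then part 2 of Assumption 1 holds with $\nu=2L$.

So Theorem 2 applies directly to variance-component models $Y\mid B\sim\mathcal N(0,\sum_{j\le p}\theta_jV_j(B))$. It also gives the following result, where the distance is taken to be $1$ if the estimated covariance is not positive definite.

**Theorem 3.** In model (1)–(2) with $K=1$, a polynomial-time $(\epsilon,\delta)$-DP algorithm uses
$$n=\tilde O\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\epsilon}\Big)$$
records and outputs $(\hat\mu,\hat\Sigma)$ such that, for every design distribution,
$$\mathbb E\,\operatorname{TV}\big(\mathcal N(B\hat\mu,B\hat\Sigma B^T),P_B\big)\le\alpha .$$

**Remark 3.** This is optimal up to logarithmic factors already for $B=I$. Narayanan [24, §4.1] shows that, for $\delta\le\epsilon^2/d^2$ and small $\alpha$, privately estimating every Gaussian covariance of norm at most $10$ to Frobenius error $\alpha$, with probability $2/3$, requires $\tilde\Omega(d^2/\alpha^2+d^2/(\alpha\epsilon))$ records. Adding $\mathcal N(0,I)$ to each record gives $I\preceq\Sigma\preceq11I$. In this range, small total variation error $\alpha$ implies Frobenius error $O(\alpha)$.

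### 5.2 Gaussian Mixture Model and Mixture of Regressions Model

For mixtures, we let $\phi$ list the monomials in $Y$ of degree at most $2^K$. Relative accuracy of its second-moment matrix resolves all scales at once, by the next lemma. Write $F_U^{-1}$ for the quantile function of $U$.

**Lemma 5.** Let $U,U'$ each take at most $K$ real values. Let $P,P'$ be the laws of $U+\sigma Z$ and $U'+\sigma'Z$, where $\sigma,\sigma'>0$ and $Z$ is an independent standard Gaussian. Let $\gamma\le c_K$ and $\eta\le\gamma^{1+K^22^{K+1}}$. Suppose
$$|\mathbb E_Pf^2-\mathbb E_{P'}f^2|\le\eta\min\{\mathbb E_Pf^2,\mathbb E_{P'}f^2\}$$
for every polynomial $f$ of degree at most $2^K$. Then $|\sigma'/\sigma-1|\le C_K\gamma$. Moreover, $|F_U^{-1}-F_{U'}^{-1}|\le C_K\gamma\sigma$ outside a subset of $(0,1)$ of measure at most $C_K\gamma$.

**Theorem 4.** Fix $K$, and consider model (1)–(2) with a known lower bound $\pi_{\min}$ on the weights. There is an $(\epsilon,\delta)$-DP algorithm whose sample size and running time are
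$$\operatorname{poly}\big(d,\ 1/\pi_{\min},\ 1/\alpha,\ 1/\epsilon,\ \log R,\ \log(1/\delta)\big).$$
From its output and any design $B$, one can compute in polynomial time a Gaussian mixture $\hat P_B$ with at most $K(d+1)$ components. For every design distribution,
$$\mathbb E\,\operatorname{TV}(\hat P_B,P_B)\le\alpha .$$

**Remark 4.** This answers the question of [28] on $K$ components with unknown weights and variance, in the sense of density estimation. It also allows arbitrary missingness patterns in GMM and arbitrary covariate distributions in MRM. The polynomial has degree $2^{O(K)}$, which we do not claim is optimal.

### 5.3 Linear Regression with Missing Covariates

**Theorem 5.** In RMC, suppose $\|\beta^*\|\le R$, the unknown $\sigma$ lies in $[1,R]$, and $p_m$ is bounded away from $1$. A polynomial-time $(\epsilon,\delta)$-DP algorithm outputs $\hat\beta$ with
$$\mathbb E\min\Big\{1,\frac{\|\hat\beta-\beta^*\|}{\sqrt{\sigma^2+p_m\|\beta^*\|^2}}\Big\}\le\tilde O\Big(\sqrt{\frac dn}+\frac d{n\epsilon}\Big).$$

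**Remark 5.** The dependence on $d,n,\epsilon$ is that of private regression with complete data [11]. Unlike [28, 30], the theorem needs no initial point and no constant bound on the signal-to-noise ratio.

## 6 Conclusion

Annealing with a private leverage certificate gives global guarantees that do not depend on the design distribution. For Gaussians, it learns the observed-data law at the near-optimal complete-data cost. For mixtures with a common covariance and a fixed number of components, it runs in polynomial time without separation.

Several problems remain. First, the outputs of Theorems 3 and 4 are improper: $\hat\Sigma$ need not be positive semidefinite as a whole, and the $\hat P_B$ need not come from one global mixture. Second, we do not treat unequal component covariances, and we do not determine the optimal rate for mixtures. Finally, the logarithmic factors are large, and we have not tested the algorithm experimentally.

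## Appendix A: Preliminaries

We use Gaussian hypercontractivity [18]: a polynomial $f$ of degree at most $\ell$ in jointly Gaussian variables satisfies $\|f\|_{L^q}\le(q-1)^{\ell/2}\|f\|_{L^2}$ for $q\ge2$. We also use that $N\succeq cM\succ0$ implies
$$\|N^{-1/2}EN^{-1/2}\|_F\le c^{-1}\|M^{-1/2}EM^{-1/2}\|_F. \tag{4}$$

Call $\Xi$ *accurate* for $A\succeq0$ if $\frac12\operatorname{tr}(AH^{-1})\le\operatorname{tr}(A\Xi)\le2\operatorname{tr}(AH^{-1})$.

**Lemma 6.**

(a) If $z\sim\mathcal N(0,I)$ and $\Delta$ is symmetric, then $\mathbb P(z^T\Delta z>4L\|\Delta\|_*)\le2e^{-L}$.

(b) For fixed $A$, the matrix $\Xi$ is accurate with probability at least $1-2e^{-L/11}$.

(c) Let $P=\mathcal N(\mu,G^{-1})$ and $P'=\mathcal N(\mu',G'^{-1})$. Suppose $\|\mu-\mu'\|_G$ and $\|G^{-1/2}G'G^{-1/2}-I\|_*$ are at most $\gamma\le1/2$. Then $\log(dP/dP')\le6\gamma L$ with $P$-probability at least $1-3e^{-L}$.

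*Proof.* (a) Diagonalize $\Delta\neq0$. Jensen's inequality gives $\mathbb E\exp(z^T\Delta z/(4\|\Delta\|_*))\le\mathbb Ee^{z_1^2/4}=\sqrt2$. Apply Markov's inequality.

(b) For $A\ne0$, the ratio $\operatorname{tr}(A\Xi)/\operatorname{tr}(AH^{-1})$ is a convex combination of $\chi_L^2/L$ variables. By Jensen's inequality it obeys the Chernoff bounds for one such variable.

(c) Put $\Delta=G^{-1/2}G'G^{-1/2}-I$ and $b=G^{1/2}(\mu-\mu')$. Under $P$, the log ratio is distributed as
$$\tfrac12z^T\Delta z+b^T(I+\Delta)z+\tfrac12b^T(I+\Delta)b-\tfrac12\log\det(I+\Delta).$$
With the stated probability, the first two terms are at most $2\gamma L$ and $\frac32\gamma\sqrt{2L}$. The last two total at most $\frac32\gamma$. ∎

**Lemma 7.** Let the $e_i$ be as in Lemma 3, and let $U_i$ be fixed linear maps into a common Euclidean space. Put $\Lambda=\rho/6=11\nu\sqrt L$. With probability at least $1-e^{-L}$,
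$$\Big\|\sum_iU_ie_i\Big\|\le\Lambda\Big(\sum_i\|U_i\|_F^2\Big)^{1/2}.$$

*Proof.* For independent centered scalars $X_i$, symmetrization and the inequalities of Khintchine and Minkowski give $\|\sum X_i\|_{L^L}^2\le4L\sum\|X_i\|_{L^L}^2$. Apply this to each coordinate and sum, using Minkowski's inequality again. The $L^L$ norm of $\|\sum U_ie_i\|$ is at most $4\nu\sqrt L(\sum\|U_i\|_F^2)^{1/2}$. Markov's inequality finishes the proof, since $4e<11$. ∎

## Appendix B: Omitted Proofs

The following properties of $\omega$ follow from its definition:
$$\omega(u)\le\omega(u/c)\le c^{1-1/L}\omega(u)\qquad(c\ge1), \tag{5}$$
$$\omega(u)(\sqrt u+u)\le4a\qquad(u\le e^L), \tag{6}$$
$$u\,\omega(u)\ge\min\{x^2,ax\},\qquad x=\min\{1,\sqrt u\}. \tag{7}$$
Since $H\succeq\lambda I$, each $\operatorname{tr}(A_iH^{-1})$ is at most $4p\kappa^2\le e^L/2$.

### Proof of Lemma 1

(a) Let $\mathcal T(H)$ be the right side of (3). By (5), $\mathcal T$ is monotone and $\mathcal T(cH)\preceq c^{1-1/L}\mathcal T(H)$ for $c\ge1$. So $\mathcal T$ contracts, by a factor $1-1/L$, the complete metric
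$$\log\min\{c:\ H\preceq cH',\ H'\preceq cH\}$$
on positive definite matrices.

(b) Let $\mathcal T_+$ be the map that includes $A_0$. Since $\mathcal T_+(H)\succeq H$, its iterates increase from $H$ to $H_+$. Thus $H\preceq H_+$.

Put $u_i=\operatorname{tr}(A_iH^{-1})$ and $w_i=\omega(u_i)$, and define $u_i^+,w_i^+$ likewise from $H_+$. By (5) and the inequality $c^{1-1/L}\le1+(1-1/L)(c-1)$,
$$(w_i^+-w_i)u_i^+\le(1-1/L)\,w_i(u_i-u_i^+).$$
Let $y=\operatorname{tr}(H_+^{-1}(H_+-H))$. Using (6),
$$\begin{aligned}y&=w_0^+u_0^++\sum_{i\ge1}(w_i^+-w_i)u_i^+\\&\le4a+(1-1/L)\operatorname{tr}\big((H-\lambda I)(H^{-1}-H_+^{-1})\big)\\&\le4a+(1-1/L)\,y .\end{aligned}$$
Hence $y\le4aL$. In particular $H\succeq H_+/2$.

(c) Put $x_i=\min\{1,(u_i^+)^{1/2}\}$. By (7),
$$\sum_{i=0}^m\min\{x_i^2,ax_i\}\le\operatorname{tr}\big((H_+-\lambda I)H_+^{-1}\big)\le p.$$
Splitting according to whether $x_i\le a$ gives $\sum_ix_i\le\sqrt{(m+1)p}+p/a$. The $x_i$ are exchangeable, and $\operatorname{tr}(A_0H^{-1})\le2u_0^+$. The claim follows. ∎

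### Proof of Lemma 2

Fix neighboring inputs $D,D'$, and use primes for quantities computed from $D'$. Consider the enlarged output consisting of the $\xi_l$, the outcome of the test, and $\tilde\theta$. It suffices to show that its log-likelihood ratio is at most $\epsilon$ with probability at least $1-\delta$ under $D$.

*The Gaussian samples.* Let $H_+$ solve (3) for all $m+1$ records of $D$ and $D'$. Write $H'-H=(H_+-H)-(H_+-H')$. Lemma 1(b) and $H\succeq H_+/2$ give
$$\|H^{-1/2}H'H^{-1/2}-I\|_*\le16aL.$$
Apply Lemma 6(c) to $(\xi_1,\dots,\xi_L)$ with $\gamma=16aL^2$. Its log-likelihood ratio is at most $96aL^3\le\epsilon/3$, except with probability $3e^{-L}$.

*Consequences of accuracy.* Except with probability $4(m+1)e^{-L/11}$, the matrix $\Xi$ is accurate, relative to $H$, for both $A_i$ and $\Phi_i^Tr_ir_i^T\Phi_i$ for all $m+1$ records. Fix such a $\Xi$ in both runs. Common records then have the same $\hat w_i,\rho_i,g_i$.

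Put $u_i=\operatorname{tr}(A_iH^{-1})$. By (5) and (6),
$$H/2\preceq G\preceq2H,\qquad \hat w_iu_i\le8a,\qquad \hat w_iA_i\preceq8aH. \tag{8}$$
At every $\theta$, the gradient of the $i$-th summand of $F$ or $F'$ has $H^{-1}$-norm at most
$$\hat w_i\big(\sqrt{u_i}\,\rho_i+\rho\sqrt{2\hat u_i}\big)\le2\sqrt2\,\rho\,\hat w_i(\sqrt{\hat u_i}+\hat u_i)\le12\rho a. \tag{9}$$

*Stability.* Suppose $s<k$, and consider the ball $\|\theta-\bar\theta\|_H\le100\rho a$. On this ball,
$$\|\Phi_i(\theta-\bar\theta)\|\le100\rho a\sqrt{u_i}\le142a\rho_i\le\frac{\rho_i}{4k}. \tag{10}$$
All but at most $k$ indices have $\|\Phi_i(\bar\theta-\theta_0)\|\le3\rho_i/4$. Their summands are therefore quadratic throughout the ball. By (8), these summands and the ridge term have Hessian at least $G-8a(k+1)H\succeq H/4$. The other summands are convex.

On the boundary of the ball, (9) now gives
$$\langle\nabla F'(\theta),\theta-\bar\theta\rangle\ge\tfrac14(100\rho a)^2-24\rho a\cdot100\rho a>0 .$$
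Since $F'$ is convex, it follows that
$$\|\bar\theta-\bar\theta'\|_H\le100\rho a. \tag{11}$$
By (10), each common record moves by at most one threshold level in step 4. Thus $s'\le s+1$.

The same argument applies starting from $D'$ when $s'<k$, because the Hessian bound allows for the replaced record. Therefore $|s-s'|\le1$ always, and (11) holds unless $s=s'=k$.

*The test and the release.* The test contributes at most $\epsilon/3$ to the log-likelihood ratio. If $s=s'=k$, it passes with probability at most $e^{-L/6}$, and we count that event as exceptional.

Otherwise, (8) gives $\|G^{-1/2}G'G^{-1/2}-I\|_*\le32a$. By (11), the means in step 5 differ by at most $142aL$ in the norm of the precision matrix $(L/\rho)^2G$. By Lemma 6(c), the release contributes at most $852aL^2\le\epsilon/3$, except with probability $3e^{-L}$.

The exceptional probabilities total at most $\delta$ by the choice of $L$. ∎

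### Proof of Lemma 3

The matrix $\Xi$ is independent of the $e_i$. Condition on a value that is accurate for $W^TW$ and for every $A_i$. Then $G\succeq H/2$. Below we use Lemma 7 a total of $2m+1$ times.

First,
$$\|\Phi_i^Tr_i\|_\Xi\le(1+\Lambda)\|\Xi^{1/2}\Phi_i^T\|_F\le\rho\sqrt{\hat u_i},$$
so $g_i=\Phi_i^Tr_i$ for every $i$.

Let $\theta^\circ$ minimize $F$ with every Huber function replaced by $\|x\|^2/2$. Then
$$\theta^\circ-\theta^*=G^{-1}\Big(\sum_i\hat w_i\Phi_i^Te_i-\lambda\theta^*\Big).$$
We have $\sum_i\hat w_i^2A_i\preceq G$ and $\lambda\|G^{-1/2}\theta^*\|\le1$. Hence, for each $U\in\{W,\Phi_1,\dots,\Phi_m\}$,
$$\|U(\theta^\circ-\theta^*)\|\le(\Lambda+1)\|UG^{-1/2}\|_F\le\frac\rho2\sqrt{\operatorname{tr}(U^TU\,\Xi)}. \tag{12}$$
The last step uses $\|UG^{-1/2}\|_F^2\le4\operatorname{tr}(U^TU\,\Xi)$.

Taking $U=\Phi_i$ shows that $\|\Phi_i(\theta^\circ-\theta_0)\|\le\rho_i/2$. So $\nabla F(\theta^\circ)=0$, which gives $\bar\theta=\theta^\circ$ and $s=0$. The test passes except with probability $e^{-L/6}$. By Lemma 6(a), except with probability $2e^{-L}$,
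$$\|W(\tilde\theta-\bar\theta)\|\le\frac{2\rho}{\sqrt L}\|WG^{-1/2}\|_F\le\frac\rho2\sqrt{\operatorname{tr}(W^TW\,\Xi)}.$$
Combine this with (12) and take a union bound. ∎

### Proof of Theorem 1

A record enters at most one call of Algorithm 1. Given the earlier outputs, it determines just one input pair. That pair has $\|\Phi_B\|\le2$, because either $N_B\succeq I/2$ or $\Phi_B=0$. Lemma 2 applies to this call. All later computation uses only the released outputs and the other records. ∎

### Proof of Theorem 2

We may assume $n\ge2L$, since otherwise the bound is trivial. Then $J+1\le L$ and $m\ge n/(2L)$.

Call the independent design $B_0$. Define $\operatorname{err}_{B,t}$ as $\operatorname{err}_B$, but with $(M_B+tI)^{-1/2}$ in place of each factor $M_B^{-1/2}$. We show by induction that, with high probability,
$$\operatorname{err}_{B,t_j}(\theta^j)\le\tfrac12\qquad\text{for all }B\in\mathcal G_j\cap\{B_0,\dots,B_n\}. \tag{13}$$
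For $j=0$, the left side is at most $\kappa/t_0\le1/2$.

Condition on all the designs and on the outputs before stage $j$, and suppose (13) holds. For each design in (13),
$$\tfrac12(M_B+t_jI)\preceq N_B\preceq\tfrac32(M_B+t_jI).$$
Thus $N_B\succeq I/2$, and (4) gives $\|\Phi_B(\theta^*-\theta^j)\|_F\le1$.

For records of batch $j$ with design in $\mathcal G_j$, the noise is $e=N_B^{-1/2}(\phi\phi^T-M_B)N_B^{-1/2}$. The batch has not been used before, so these noises are independent and centered. Since $M_B\preceq2N_B$, Assumption 1 gives the moment bound of Lemma 3. The other records have $\Phi_B=0$ and $r=0$.

Apply Lemma 3 with $W=\Phi_B$ to each design in (13). We obtain
$$\|\Phi_B(\theta^{j+1}-\theta^*)\|_F\le\rho\sqrt{\hat u_j(B)}.$$
Since $M_B+(t_j/2)I\succeq N_B/3$, (4) gives
$$\operatorname{err}_{B,t_j/2}(\theta^{j+1})\le3\rho\sqrt{\hat u_j(B)}.$$
This is at most $1/2$ on $\mathcal G_{j+1}$, which completes the induction. At $j=J$ we have $t_J=1$ and $M_B\succeq N_B/3$, so likewise $\operatorname{err}_B(\hat\theta)\le3\rho\sqrt{\hat u_J(B)}$. The total failure probability is at most $CLn^2e^{-L/11}\le1/n$.

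If $B_0\notin\mathcal G_J$, then $6\rho\sqrt{\hat u_j(B_0)}>1$ for some $j$. So in either case, outside the failure event,
$$\min\{1,\operatorname{err}_{B_0}(\hat\theta)\}\le6\rho\sum_{j=0}^J\min\Big\{1,\sqrt{\hat u_j(B_0)}\Big\}.$$

To bound the expectation of the $j$-th term, condition only on the outputs before stage $j$. The matrices $\Phi_B^T\Phi_B$ for $B_0$ and for batch $j$ are then i.i.d. Given these matrices, $\Xi_j$ has mean $H^{-1}$. Jensen's inequality and Lemma 1(c) yield
$$\mathbb E\min\{1,\operatorname{err}_{B_0}(\hat\theta)\}\le12\rho L\Big(\sqrt{\frac pm}+\frac p{am}\Big)+\frac1n.$$
Substituting $\rho$, $a$ and $m$ proves the theorem. ∎

### Proof of Lemma 4

Let $\phi\sim\mathcal N(b,V)$, so that $M=V+bb^T$. Then
$$\operatorname{Var}(\phi^TW\phi)=2\operatorname{tr}(WVWV)+4b^TWVWb\le2\operatorname{tr}(WMWM).$$
Apply hypercontractivity with $\ell=2$. ∎

### Proof of Theorem 3

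Take $\phi=(1,Y)$ and $\theta^*=(\mu,\Sigma+\mu\mu^T)$, so $p=d(d+3)/2$. The matrix $M_B$ is affine in $\theta^*$, and (2) gives $M_B\succeq(1+R^2)^{-2}I$. By Remark 1 and Lemma 4, Assumption 1 holds with $\kappa=(dR)^{O(1)}$ and $\nu=2L$.

Write $\hat\theta=(\hat\mu,\hat\Sigma+\hat\mu\hat\mu^T)$. Fix $B$, and make the affine change of $Y$ that turns $P_B$ into $\mathcal N(0,I)$. This is a linear change of $\phi$, and it turns $M_B$ into $I$. If the estimate now has mean $b$ and covariance $V$, then
$$\operatorname{err}_B(\hat\theta)^2=2\|b\|^2+\|V+bb^T-I\|_F^2 .$$
When this is below a small constant, $V\succ0$, and Pinsker's inequality bounds the total variation distance by $C(\|b\|+\|V-I\|_F)$. So the distance is always at most $C\min\{1,\operatorname{err}_B(\hat\theta)\}$. Apply Theorem 2. ∎

### Proof of Lemma 5

Constants may depend on $K$. By symmetry and scaling, assume $1=\sigma\le\sigma'$. Put $\tau^2=\sigma'^2-1$ and $U''=U'+\tau Z'$, where $Z'$ is another independent standard Gaussian. Then $P'$ is the law of $U''+Z$.

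On polynomials of degree at most $2^K$, the bilinear form $\mathbb E_{P'}fg-\mathbb E_Pfg$ has norm at most $\eta$ with respect to $L^2(P)$. Take $g=1$ and $f=e^{-\partial^2/2}h$, so that $\mathbb Ef(x+Z)=h(x)$. Equivalence of norms on polynomials of bounded degree, applied around each atom of $U$, gives
$$|\mathbb Eh(U'')-\mathbb Eh(U)|\le C\eta\max\{|h(x)|:\operatorname{dist}(x,\operatorname{supp}U)\le1\} \tag{14}$$
whenever $\deg h\le2^K$.

*Grouping the atoms.* By pigeonhole, there is $s\in\{\gamma^2,\gamma^4,\dots,\gamma^{2K^2}\}$ such that no distance between atoms of $U$ lies in $(\gamma s,s/\gamma)$. The atoms then form groups of diameter at most $\gamma s$, separated by at least $s/\gamma$.

Fix a group and translate one of its atoms to $0$. List the atoms outside the group as $z_1,\dots,z_N$ in order of increasing absolute value. Define
$$h(x)=\Big(1-\frac{x^2}{s^2}\Big)\prod_{l=1}^N\Big(1-\frac x{z_l}\Big)^{2^l}.$$
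Its degree is $2^{N+1}\le2^K$. It is at least $1-C\gamma$ on the group and vanishes on the other atoms. Also $h\le(1+C\gamma)\mathbf 1_{[-s,s]}$ everywhere.

*Bounding $h$ near the atoms.* For $|x|\le2$, we have $|h(x)|\le Cs^{-2^K}$. Now suppose $|x-z_j|\le1\le|z_j|$.

- The first factor and the factors with $l<j$ have total degree $2^j$. Together they contribute at most $(3|z_j|/s)^{2^j}$.
- The factor with $l=j$ contributes at most $|z_j|^{-2^j}$.
- Each later factor contributes at most $3^{2^l}$.

The powers of $|z_j|$ cancel, so again $|h(x)|\le Cs^{-2^K}$. The right side of (14) is therefore at most $C\gamma$, and
$$\mathbb P(|U''|\le s)\ge\mathbb P(U\text{ is in the group})-C\gamma .$$

*Conclusion.* The intervals belonging to different groups are disjoint. Hence $U$ and $U''$ give each interval the same mass up to $C\gamma$, and $U''$ has mass at most $C\gamma$ elsewhere. Their quantile functions thus differ by at most $2s$ outside a set of measure $C\gamma$.

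If $\tau>0$, the density of $U''$ is at most $1/(\sqrt{2\pi}\,\tau)$. At least half its mass lies in a set of length $2Ks$, so $\tau\le2K\gamma^2$. This proves the claim about $\sigma'$.

Finally, the quantile coupling minimizes expected distance, so $\int_0^1|F_{U'}^{-1}-F_{U''}^{-1}|\le\tau$. Markov's inequality transfers the quantile bound from $U''$ to $U'$. ∎

### Proof of Theorem 4

Constants may depend on $K$. Put $\ell=2^K$, $\gamma=c\alpha^2/d$ and $\eta=\frac13\gamma^{1+K^22^{K+1}}$.

*Learning the moments.* Let $\phi$ list the monomials in $Y$ of degree at most $\ell$. Then $M_B$ is linear in the moments of $X$ of degree at most $2\ell$. These moments form $\theta^*$, so $p\le(d+1)^{2\ell}$. By (2), $\|\theta^*\|$ and $\|\Gamma_B\|$ are at most $(dR)^C$.

Under each component, $Y=B\mu_j+\Sigma_B^{1/2}Z$ with $\Sigma_B=B\Sigma B^T\succeq I$. The orthonormal Hermite polynomials in $\Sigma_B^{-1/2}(Y-B\mu_j)$ of degree at most $\ell$ have monomial coefficients at most $(dR)^C$. Hence $M_B\succeq(dR)^{-C}I$, and Remark 1 applies.

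For part 2 of Assumption 1, note that
$$|\phi^TW\phi|\le\|M_B^{1/2}WM_B^{1/2}\|_F\;\|M_B^{-1/2}\phi\|^2 .$$
Each coordinate of $M_B^{-1/2}\phi$ is a polynomial of degree at most $\ell$. Its second moment under each component is at most $1/\pi_{\min}$. Hypercontractivity within each component shows that we may take $\nu=2(2L(d+1))^\ell/\pi_{\min}$.

By Theorem 2 and Markov's inequality, polynomially many records ensure that
$$(1-\eta)M_B\preceq M_B(\hat\theta)\preceq(1+\eta)M_B \tag{15}$$
with probability at least $1-\alpha$ over $(\hat\theta,B)$. We now construct $\hat P_B$ assuming (15). The construction does not use the data, so privacy is preserved. If any step fails, it outputs an arbitrary Gaussian.

*One direction.* Given $v\ne0$, restrict the quadratic form $M_B(\hat\theta)$ to polynomials in $\langle v,Y\rangle$, and call the result $\hat M_v$. Find a univariate mixture with at most $K$ components and a common positive variance whose moment matrix $M'$ satisfies
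$$(1-\eta)M'\preceq\hat M_v\preceq(1+\eta)M'.$$
The true projection is feasible. The constraints are a bounded number of polynomial inequalities of bounded degree in $O(K)$ variables. A solution can therefore be approximated to any precision in time polynomial in the bit length [21].

Apply Lemma 5 with $3\eta$. The solution gives $v^T\Sigma_Bv$ within a factor $1\pm C\gamma$. It also gives a step function $\hat q_v$ that approximates the quantile function $q_v$ of the projected component means. The error is at most $C\gamma\|v\|_{\Sigma_B}$ outside a set of measure $C\gamma$.

*The covariance.* Start with $\hat\Sigma_B=0$ and $t=2^{\lceil3\log_2R\rceil}$. We maintain that $N=\hat\Sigma_B+tI$ is within a factor $2$ of $\Sigma_B+tI$.

Query the directions $N^{-1/2}\mathbf e_i$ and $N^{-1/2}(\mathbf e_i+\mathbf e_j)$, where $\mathbf e_i$ are the standard basis vectors. Polarization gives a new $\hat\Sigma_B$ with
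$$\|N^{-1/2}(\hat\Sigma_B-\Sigma_B)N^{-1/2}\|_F\le Cd\gamma .$$
The invariant therefore survives halving $t$. After the round with $t=1$, we have $\|\Sigma_B^{-1/2}\hat\Sigma_B\Sigma_B^{-1/2}-I\|_F\le Cd\gamma$.

*The means.* Change coordinates so that $\hat\Sigma_B=I$, and let $m_1,\dots,m_K$ be the component means. Put $b=\alpha/(K^2\sqrt d)$. With probability at least $1-\alpha$, a uniformly random unit vector $v$ satisfies
$$|\langle v,m_i-m_j\rangle|\ge b\|m_i-m_j\|\qquad\text{for all }i,j.$$
Each direction $v+\frac b2\mathbf e_i$ then orders the distinct means exactly as $v$ does. Consequently, if $m(z)$ is the mean at quantile $z$ in this order,
$$m(z)_i=\tfrac2b\big(q_{v+b\mathbf e_i/2}(z)-q_v(z)\big).$$

Define $\hat m(z)$ by the same formula with $\hat q$ in place of $q$. It takes at most $K(d+1)$ values. Outside a set of measure $Cd\gamma$, it satisfies $\|\hat m(z)-m(z)\|\le Cd\gamma/\alpha$.

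Let $\hat P_B=\int_0^1\mathcal N(\hat m(z),I)\,dz$, transformed back to the original coordinates. Coupling the two mixtures through $z$ gives $\operatorname{TV}(\hat P_B,P_B)\le Cd\gamma/\alpha\le\alpha$. Including the two failure events, the expected distance is at most $3\alpha$. Replace $\alpha$ by $\alpha/3$. ∎

### Proof of Theorem 5

Let $S$ be the set of observed covariates. Take $\phi=(X_S,Y)$ and $\theta^*=(\beta^*,\operatorname{Var}Y)$, so $p=d+1$. Then
$$M_S=\begin{pmatrix}I&\beta_S^*\\ \beta_S^{*T}&\operatorname{Var}Y\end{pmatrix}\succeq(1+R)^{-2}I .$$
Remark 1 and Lemma 4 give Assumption 1.

Put $\Delta=\hat\beta-\beta^*$ and $s_S^2=\sigma^2+\|\beta^*_{S^c}\|^2$. Replacing $Y$ by $(Y-\langle\beta_S^*,X_S\rangle)/s_S$ turns $M_S$ into $I$. It turns the off-diagonal block of the error into $\Delta_S/s_S$. Thus $\operatorname{err}_S(\hat\theta)\ge\|\Delta_S\|/s_S$.

Let $q=1-p_m$ and $s^2=\mathbb Es_S^2=\sigma^2+p_m\|\beta^*\|^2$. For fixed $\Delta$ and a fresh $S$, the event $\|\Delta_S\|^2\ge q\|\Delta\|^2/2$ has probability at least $q/2$. The event $s_S^2>4s^2/q$ has probability at most $q/4$. So with probability at least $q/4$, we have $\operatorname{err}_S(\hat\theta)\ge q\|\Delta\|/(3s)$. Hence
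$$\mathbb E\min\{1,\|\Delta\|/s\}\le12q^{-2}\,\mathbb E\min\{1,\operatorname{err}_S(\hat\theta)\},$$
and Theorem 2 completes the proof. ∎
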